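# Power-Law Scrambling of Polynomial Random Hamiltonians at Large N

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study out-of-time-ordered correlation functions when the Hamiltonian and the observables are polynomials in the same independent $N\times N$ GUE matrices, with coefficients acting on a spin system of fixed size. The limit $N\to\infty$ is taken before $t\to\infty$. We prove that every such correlation function, of any order and at any nonzero temperature, either equals a finite sum of oscillations or approaches one as a rational power of time, up to logarithms and an oscillating amplitude. For these models, this establishes the power-law saturation proposed by Vijay and Vishwanath.

We then find the exponents for *regular* Hamiltonians, whose top-degree part does not factor and whose density of states has no zero inside the spectrum. A generic Hamiltonian with scalar coefficients is regular. For regular Hamiltonians, all large-$N$ correlation functions have the full eigenstate thermalization form, with kernels that are analytic up to the spectral edges. For generic observables, the squared commutator then saturates as $t^{-3}$, and the thermal-circle correlator decays as $t^{-9/2}$ once microcanonical averages are subtracted. If the subtracted observables also have vanishing two-point functions, the decay is $O(t^{-6})$.

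---

Two standard measures of scrambling are the out-of-time-ordered commutator (OTOC) and the four-point function on the thermal circle,
$$C_\beta(t)=\tfrac12\big\langle |[V(t),W]|^2\big\rangle_\beta,\qquad F_\beta(t)=\frac{\mathrm{Tr}\big[(e^{-\beta H/4}V(t)\,e^{-\beta H/4}W)^2\big]}{\mathrm{Tr}\,e^{-\beta H}}, \tag{1}$$
where $V(t)=e^{-iHt}Ve^{iHt}$. Vijay and Vishwanath [1] computed both for a Hamiltonian from the Gaussian unitary ensemble (GUE), extending an infinite-temperature calculation [2]. They found power-law tails, including the $t^{-6}$ law also seen in the SYK model [3]. They proposed that power-law saturation, with an exponent $\alpha\ge2$, is generic when energy is conserved.

Their argument needs the eigenbasis of $H$ to be uniformly random relative to $V$ and $W$. Every correlation function is then a polynomial in Fourier transforms of the density of states. The same reduction underlies the rigorous late-time results for deterministic observables evolving under a Wigner matrix [4,5] or a polynomial in Wigner matrices [6]. It fails when the observables are built from the same degrees of freedom as the Hamiltonian.

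Here we let $H$, $V$ and $W$ be arbitrary polynomials in one family of random matrices. Theorem 1 shows that relaxation, whenever there is any, follows a power law. Theorem 3 shows that for regular Hamiltonians, the large-$N$ correlation functions have the form predicted by the full eigenstate thermalization hypothesis [7], with analytic kernels. Theorem 4 deduces exponents that do not depend on the regular Hamiltonian.

Much is known about a single resolvent in these models. Its trace is algebraic [8]. Edges and cusps of the density of states are classified for Dyson equations obeying a positivity condition [9], and edges for quadratic polynomials [10]. Bulk stability conditions were formulated in Ref. [11], and such conditions were recently proved for noncomposite scalar polynomials outside finitely many energies [12]. Appendix C parallels these works. Late-time tails require more, namely control of products of resolvents at all combinations of energies, edges included.

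Our tools include linearization [13], the link between factorization and linear pencils [14], and a transfer-operator argument from the theory of matrix product states [15]. Related methods have been used for random walks on trees [16].

We do not treat times that grow with $N$. Nor do we treat spatially extended systems, where energy transport is expected to produce the tails [17].

## I. Finite Temperature Scrambling of a Polynomial Hamiltonian

### A. Power-Law Saturation in the Large-N Limit

Let $X_1,\dots,X_k$, with $k\ge2$, be independent $N\times N$ GUE matrices whose entries have variance $1/N$. Let $R=\mathbb C\langle x_1,\dots,x_k\rangle$ be the algebra of noncommutative polynomials, with $x_i^\dagger=x_i$. Fix a Hermitian $q\times q$ matrix $P$ over $R$, of degree $d\ge1$. The Hamiltonian is
$$H=P(X_1,\dots,X_k)\quad\text{on }\mathbb C^q\otimes\mathbb C^N .$$
Observables are also $q\times q$ matrices over $R$. A GUE matrix on the whole Hilbert space has this form, with $d=1$, and Pauli operators are constant polynomials.

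Normalized traces of products of observables and continuous functions of $H$ converge almost surely as $N\to\infty$ [18]. The limit is obtained by replacing the $X_i$ with free semicircular operators $s_i$. We work in this limit from now on. We write $\tau$ for the normalized trace and $\sigma$ for the spectrum of $H$.

A *correlator* is a finite linear combination of functions
$$\tau\big(e^{-\beta_1H}V_1(\theta_1t)\cdots e^{-\beta_rH}V_r(\theta_rt)\big)=\tau\big(f_1(H)V_1\cdots f_r(H)V_r\big), \tag{2}$$
with $\beta_j\ge0$ and real $\theta_j$. Here
$$f_j(E)=e^{-\beta_jE+ic_jtE},\qquad c_j=\theta_{j-1}-\theta_j,\qquad\theta_0=\theta_r,$$
so that $\sum_jc_j=0$. Both quantities in (1) are correlators. A *trigonometric polynomial* will mean a finite sum $\sum_\omega A_\omega e^{i\omega t}$ with real frequencies.

**Theorem 1.** *For every polynomial Hamiltonian and every correlator $F$, there is a trigonometric polynomial $Q$ such that either $F=Q$ at all times, or*
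$$F(t)=Q(t)+t^{-\alpha}(\log t)^{\ell}\,\big[A(t)+o(1)\big]\qquad(t\to\infty).$$
*Here $\alpha>0$ is rational, $\ell\ge0$ is an integer, and $A$ is a nonzero trigonometric polynomial.*

The proof is in Appendix B. In particular, exponential and stretched-exponential saturation never occur in these models.

The bound $\alpha\ge2$ cannot hold without a further assumption. Take $H=s_1^{2j}$ and $V=W=s_2$, and put $\varphi(t)=\tau(e^{iHt})$. Freeness gives
$$C_0(t)=1+|\varphi(t)|^2-2\,\mathrm{Re}\,\varphi(t)^2\varphi(-2t).$$
Stationary phase gives $|\varphi(t)|\propto t^{-1/2j}$ at late times, so $\alpha=1/j$.

### B. Regular Hamiltonians

Let $P_d$ be the part of $P$ of degree $d$. Consider factorizations
$$P_d\,C=A\,B, \tag{3}$$
where $C$ is a constant $q\times p$ matrix of rank $p\ge1$, $A\in R^{q\times p}$, $B\in R^{p\times p}$, and each column of $A$ is homogeneous of degree less than $d$. Zero columns are allowed.

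We call $H$ *irreducible* if (3) forces $p=q$ and $A$ to be constant and invertible. For $q=1$, this says that $P_d$ is not a product of two nonconstant polynomials.

An irreducible $H$ has a continuous density of states $\rho$, supported on finitely many intervals (Lemma C3). We call $H$ *regular* if it is irreducible and $\rho>0$ in the interior of $\sigma$.

**Proposition 2.**

*(a) If $k^d\ge3$, every Hermitian $P$ of degree $d$ outside a proper algebraic subset is irreducible.*

*(b) If $q=1$, every irreducible $H$ is regular.*

*(c) Let $H$ be irreducible, and let $S$ be an independent GUE matrix on the whole Hilbert space. Then $H+\epsilon S$ is regular for all but finitely many $\epsilon>0$.*

The proof is in Appendix C. For example, adding any Hermitian terms of lower degree to $X_1X_2+X_2X_1$ or to $X_1^4+X_2^4$ gives a regular Hamiltonian.

## II. Scrambling from Irreducibility

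### A. Energy-Resolved Correlation Functions

Let $\pi$ be a non-crossing partition of $\{1,\dots,r\}$. For $j<l$, write $j\sim l$ if $\{j,\dots,l-1\}$ is a union of blocks of $\pi$. This defines an equivalence relation. The measure $\mu_\pi$ sets $E_j=E_l$ whenever $j\sim l$, and integrates the energy of each class against $\rho(E)\,dE$.

**Theorem 3.** *Let $H$ be regular. There are unique functions $\kappa_{V_1\cdots V_r}$ on $\sigma^r$, each analytic in a neighborhood of $\sigma^r$, such that for all $r$, all observables $V_j$ and all continuous $f_j$,*
$$\tau\big(f_1(H)V_1\cdots f_r(H)V_r\big)=\sum_{\pi}\int d\mu_\pi\;\prod_{j=1}^r f_j(E_j)\prod_{B\in\pi}\kappa_B . \tag{4}$$
*The sum is over non-crossing partitions. For $B=\{j_1<\dots<j_p\}$, the factor $\kappa_B$ is $\kappa_{V_{j_1}\cdots V_{j_p}}(E_{j_1},\dots,E_{j_p})$.*

The function $\kappa_V(E)$ is the microcanonical average of $V$. Equation (4) concerns the large-$N$ limit, and makes no claim about individual eigenstates.

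We outline the proof, which is in Appendix D. A product of resolvents can be summed exactly in terms of ladders joining pairs of resolvents. Irreducibility implies that a ladder diverges only when its two ends approach the same energy from opposite sides. This pole is required by energy conservation, and its residue has rank one. The terms of (4) with more than one block cancel all of these poles, and what remains is analytic.

### B. Late-Time Exponents

Let $E_-$ and $E_+$ be the lowest and highest energies, and let $\mathring V=V-\kappa_V(H)$. We write $\mathring F_\beta$ for $F_\beta$ evaluated on $\mathring V$ and $\mathring W$. A statement holds for *generic* $V,W$ if, for every sufficiently large $D$, it holds outside a proper algebraic subset of the pairs of Hermitian observables of degree at most $D$.

**Theorem 4.** *Let $H$ be regular and $0\le\beta<\infty$. Below, $A$ denotes a trigonometric polynomial.*

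*(a) Every correlator satisfies $F(t)=F(\infty)+t^{-3}A(t)+O(t^{-4})$. For $F=C_\beta$ and generic $V,W$, the amplitude $A$ is nonzero.*

*(b) $\mathring F_\beta(t)=t^{-9/2}A(t)+O(t^{-11/2})$, with $A$ nonzero for generic $V,W$.*

*(c) If $\kappa_{VW}\equiv0$, then $\mathring F_\beta(t)=O(t^{-6})$. If also $\kappa_{VWVW}(E_-,E_-,E_-,E_-)\ne0$, then as $\beta\to\infty$, uniformly in $t$,*
$$\frac{\mathring F_\beta(t)}{\mathring F_\beta(0)}=\Big(1+\frac{16t^2}{\beta^2}\Big)^{-3}\big[1+O(\beta^{-1})\big]. \tag{5}$$

| Quantity | Operators | Oscillating energy integrals | Tail |
|---|---|---|---|
| $C_\beta(t)-C_\beta(\infty)$ | generic | 2 | $t^{-3}$ |
| $\mathring F_\beta(t)$ | generic | 3 | $t^{-9/2}$ |
| $\mathring F_\beta(t)$ | $\kappa_{VW}\equiv0$ | 4 | $O(t^{-6})$ |

**Table I. Late-time behavior for a regular Hamiltonian at nonzero temperature.**

*Proof.* By Lemma C3, $\rho$ is analytic inside $\sigma$. Near an endpoint $E_a$, it is $|E-E_a|^{1/2}$ times an analytic function with value $\rho_a>0$. For smooth $\phi$, the standard endpoint expansion [19] gives
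$$\int\rho\,\phi\,e^{iEt}dE=\Gamma(\tfrac32)\sum_a\rho_a\,\phi(E_a)\,(\mp it)^{-3/2}e^{iE_at}+O(|t|^{-5/2}), \tag{6}$$
with the upper sign at left endpoints. The error is controlled by finitely many derivatives of $\phi$, so (6) can be applied to one variable after another.

Insert the $f_j$ of (2) into (4). Call a class of energies *charged* if its $c_j$ have a nonzero sum. Each charged class contributes a factor $t^{-3/2}$, and terms with no charged class are constant. Since $\sum_jc_j=0$, no term has exactly one charged class. This proves the expansion in (a).

Replacing $V_j$ by $\kappa_{V_j}(H)$ selects the partitions in which $\{j\}$ is a block. Only partitions without singletons therefore contribute to $\mathring F_\beta$. With $f_\pm(E)=e^{-\beta E/4\pm iEt}$,
$$\begin{aligned}\tau(e^{-\beta H})\mathring F_\beta={}&\int\rho^{\otimes3}f_-(E_1)^2f_+(E_2)f_+(E_4)\,\kappa_{VW}(E_1,E_2)\,\kappa_{VW}(E_1,E_4)\\&+\int\rho^{\otimes3}f_-(E_1)f_-(E_3)f_+(E_2)^2\,\kappa_{VW}(E_1,E_2)\,\kappa_{VW}(E_3,E_2)\\&+\int\rho^{\otimes4}f_-(E_1)f_+(E_2)f_-(E_3)f_+(E_4)\,\kappa_{VWVW}.\end{aligned}\tag{7}$$
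This gives the expansion in (b) and the bound in (c).

Lemma D1 shows that the bilinear form $\kappa_{VW}(E_-,E_+)$ is not identically zero. Put $\Delta=E_+-E_-$. The first two lines of (7) contribute to $t^{-9/2}e^{2i\Delta t}$ with the same phase. Their sum is a nonzero multiple of $\kappa_{VW}(E_-,E_+)^2$, which completes (b).

For (a), choose Hermitian $V_0,W_0$ with $\kappa_{V_0W_0}(E_-,E_+)\ne0$, and set $V=H+\epsilon V_0$ and $W=H+\epsilon W_0$. The time-dependent part of the $\epsilon^2$ coefficient of $C_\beta$ is a nonzero multiple of
$$\int\rho^{\otimes2}\,(e^{-\beta E_1}+e^{-\beta E_2})\,(E_1-E_2)^2\,\kappa_{V_0W_0}(E_1,E_2)\,e^{i(E_2-E_1)t}.$$
This contains a nonzero term $t^{-3}e^{i\Delta t}$. The coefficient of that term in $C_\beta$ is a polynomial in the coefficients of $V$ and $W$. It is not identically zero, so it is generically nonzero.

Finally, let $\gamma=\beta/4\mp it$. The lowest edge gives
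$$\int\rho\,\phi\,e^{-\gamma(E-E_-)}dE=\Gamma(\tfrac32)\,\rho_-\,\gamma^{-3/2}\big[\phi(E_-)+O(\beta^{-1})\big]$$
uniformly in $t$. The rest of the spectrum contributes only $O(e^{-\delta\beta}|\gamma|^{-3/2})$, for some $\delta>0$. Applying this to each variable in the last line of (7) gives (5). ∎

### C. Comparison with a GUE Hamiltonian

For a GUE Hamiltonian and spin observables, the kernels $\kappa$ are constants, equal to the ordinary free cumulants. Equation (7) then reduces to the four-point function of Ref. [5].

For disjoint Pauli operators, (5) reproduces the tail $(\beta/4t)^6$ of Ref. [1]. For equal Pauli operators at infinite temperature, the exponent is $9/2$. This agrees with Ref. [5], and differs from the value $4$ listed in Table I of Ref. [1].

## Appendix A: Details of the Large-N Calculation

In this appendix $P$ is arbitrary. We write $G(z)=(z-H)^{-1}$ and $g(z)=\tau(G(z))$.

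### 1. Linearization

Write $P=\sum_wp_w\,w$ as a sum over words, and let $\bar w$ be the reversal of $w$. Define Hermitian block matrices, indexed by words of length less than $d$, by
$$(a_i)_{u,v}=p_{\bar ux_iv},\qquad h_{u,v}=p_{\bar uv},$$
where $h$ is indexed by nonempty words only. Each $a_i$ annihilates $\ker h$. We may therefore restrict to $\mathcal X=\mathbb C^q\oplus\operatorname{ran}h$, where $\mathbb C^q$ corresponds to the empty word. On $\mathcal X$ define the pencil
$$\Lambda(z)=\Lambda_0(z)-\sum_ia_ix_i,\qquad\Lambda_0(z)=(z-p_\emptyset)\oplus h .$$

Let $e:\mathbb C^q\to\mathcal X$ be the inclusion, and let $\Pi=ee^\dagger$. Define the injective map $\xi^\dagger:\mathcal X\to R^q$ by $\xi^\dagger y=\sum_u\bar u\,y_u$. A telescoping sum gives
$$\xi^\dagger\Lambda(z)=(z-P)\,e^\dagger,\qquad\xi^\dagger e=1. \tag{A1}$$

The lower diagonal block of $\Lambda$ is the restriction of $h(1-\sum_iS_ix_i)$, where $S_i$ prefixes a word with $x_i$ and discards words of length $d$. The $S_i$ are jointly nilpotent. This Hermitian block therefore has a polynomial right inverse, and hence a polynomial inverse. By (A1), its Schur complement is $z-P$.

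Thus, at $x=s$ and $z\notin\sigma$, the inverse $\mathcal G=\Lambda(z)^{-1}$ exists, and $e^\dagger\mathcal Ge=G(z)$.

### 2. One Resolvent

The Wick polynomials $U_w$ form an orthonormal basis of $L^2$. Left multiplication by $s_i$ is $L_i+L_i^\dagger$, where $L_iU_w=U_{x_iw}$. For matrices on $\mathcal X$, define
$$\eta(M)=\sum_ia_iMa_i,\qquad T_{m,m'}(M)=m\,\eta(M)\,m'.$$
Let $\operatorname{spr}(m)$ be the spectral radius of the positive map $T_{m,m^\dagger}$. It is less than one exactly when $Y-T_{m,m^\dagger}Y>0$ for some $Y>0$.

**Lemma A1.** *For $z\notin\sigma$, the entrywise trace $m(z)=(\mathrm{id}\otimes\tau)\mathcal G$ is the unique solution of*
$$m^{-1}+\eta(m)=\Lambda_0(z) \tag{A2}$$
*with $\operatorname{spr}(m)<1$. Moreover, $\mathcal G=\sum_wb_w\,m\,U_w$, where $b_i=ma_i$ and $b_w$ is the product of the $b_i$ along $w$.*

*Proof.* We have $L_i^\dagger(Ys_j)=(L_i^\dagger Y)s_j+\delta_{ij}\tau(Y)$. Applying $L_i^\dagger$ to $\mathcal G\Lambda=1$ gives $L_i^\dagger\mathcal G=b_i\mathcal G$, which is the stated expansion. The constant term of $\Lambda\mathcal G=1$ is then (A2).

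The matrix $Y=(\mathrm{id}\otimes\tau)(\mathcal G\mathcal G^\dagger)$ satisfies $Y-T_{m,m^\dagger}Y=mm^\dagger>0$, so $\operatorname{spr}(m)<1$.

Conversely, for any solution with $\operatorname{spr}(m)<1$, the series converges in $L^2$ and solves $\Lambda\mathcal G=1$ term by term. This proves uniqueness. ∎

By the Tarski–Seidenberg theorem, $m(z)$ is therefore semialgebraic on $\mathbb C\setminus\mathbb R$. Subtracting (A2) for two solutions $(m_1,z_1)$ and $(m_2,z_2)$ gives the Ward identity
$$(1-T_{m_1,m_2})(m_1-m_2)=(z_2-z_1)\,m_1\Pi m_2 . \tag{A3}$$

### 3. Several Resolvents

Write $G_j=G(z_j)$, $m_j=m(z_j)$ and $T_{jl}=T_{m_j,m_l}$, and let
$$\Psi(z_1,\dots,z_r)=\tau(G_1V_1\cdots G_rV_r).$$

**Lemma A2.** *$\Psi$ is a polynomial in the entries of the $m_j$ and of the maps $(1-T_{jl})^{-1}$, $j<l$. Write $\Psi=\tau(G_jYG_lZ)$. The terms containing $(1-T_{jl})^{-1}$ sum to*
$$\mathrm{Tr}\big[M'_Z\;\eta\big((1-T_{jl})^{-1}M_Y\big)\big]. \tag{A4}$$
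*Here $M_Y$ and $M'_Z$ are polynomials in the remaining quantities, $M_Y$ does not depend on $Z$, and $M'_Z$ does not depend on $Y$.*

*Proof.* We use two standard facts [20]:

- $\|\sum_{|w|=L}c_wU_w\|\le(L+1)\|c\|_2$. Hence the series of Lemma A1 converges in norm.
- $\tau(U_{w_1}\cdots U_{w_p})$ counts the non-crossing pairings of equal letters with no pair inside a single word.

Expand every factor of $\Psi$. The chords joining two given words are parallel and consecutive, and we call them a ladder. There are finitely many patterns of ladders, and a ladder ending on some $V_j$ has bounded length.

After summing over letters, a ladder of $\ell\ge1$ chords between $G_j$ and $G_l$ acts as $\eta\circ T_{jl}^{\ell-1}$ on the matrix it encloses. By the Cauchy–Schwarz inequality, $T_{jl}$ has spectral radius at most $[\operatorname{spr}m(z_j)\operatorname{spr}m(\bar z_l)]^{1/2}<1$. The sum over $\ell$ thus converges absolutely to $\eta\circ(1-T_{jl})^{-1}$.

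When this ladder is present, no chord joins $Y$ to $Z$. The sums on its two sides are then independent, which gives (A4). ∎

## Appendix B: Behavior of the Correlators for an Arbitrary Polynomial

We prove Theorem 1 by showing that the Fourier transform of a correlator has only finitely many singularities, each described by a convergent series.

Choose a compactly supported, semialgebraic $C^1$ function $\chi$ on $\mathbb C$ that equals one near $\sigma$. For $z=E+iy$, put
$$\mathcal L=(\bar\partial\chi)\,(1+iy\,\partial_E)+\tfrac i2\,\chi\,y\,\partial_E^2 .$$
The Helffer–Sjöstrand formula reads $f(H)=-\pi^{-1}\int(\mathcal Lf)\,G(z)\,d^2z$. For $\phi\in C^{2r}(\mathbb R^r)$, define
$$\mathcal D(\phi)=(-\pi)^{-r}\int_{\mathbb C^r}(\mathcal L_1\cdots\mathcal L_r\phi)\,\Psi .$$
The integrand is bounded, because $\|G(z)\|\le1/\operatorname{dist}(z,\sigma)$. The function (2) equals $\mathcal D(f_1\otimes\cdots\otimes f_r)$.

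Fix an integer $n>2r$. Let $B(x)=e^{-x}x^n/n!$ for $x>0$, and $B(x)=0$ otherwise. Define
$$\Phi(\omega)=\mathcal D\Big(e^{-\sum_j\beta_jE_j}\,B\big(\omega-\textstyle\sum_jc_jE_j\big)\Big).$$
For a linear combination of functions (2), use a common $n$ and take the same combination. By Fubini's theorem,
$$F(t)=(1-it)^{n+1}\int\Phi(\omega)\,e^{i\omega t}\,d\omega. \tag{B1}$$
The function $\Phi$ is continuous. It vanishes for large negative $\omega$, and it equals $e^{-\omega}$ times a polynomial for large positive $\omega$.

By Lemmas A1 and A2, $\Psi$ is semialgebraic on $(\mathbb C\setminus\mathbb R)^r$. For $\omega$ in a bounded interval, the exponentials are evaluated only on compact sets. The integrand defining $\Phi$ is therefore globally subanalytic.

We now use the theorem of Comte, Lion and Rolin [21]. It states that a parametric integral of an integrable, globally subanalytic function is a finite sum of products of globally subanalytic functions and logarithms of such functions. In one variable, globally subanalytic functions are piecewise analytic and have convergent one-sided Puiseux expansions.

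Hence $\Phi$ is analytic outside a finite set. On either side of any point $\omega_0$, it is a polynomial in $\log|\omega-\omega_0|$ whose coefficients are convergent Puiseux series. The exponents are nonnegative, since $\Phi$ is bounded.

A one-sided term $|\omega-\omega_0|^\lambda\log^\ell|\omega-\omega_0|$ contributes [19]
$$e^{i\omega_0t}\,\partial_\lambda^\ell\big[\Gamma(\lambda+1)(\mp it)^{-\lambda-1}\big] \tag{B2}$$
to the asymptotic expansion of the integral in (B1). So $F$ has a full asymptotic expansion in terms $e^{i\omega_0t}t^{-\alpha}\log^\ell t$. There are finitely many frequencies and powers $\ell$, and the $\alpha$ are rational with a common denominator.

The function $F$ is bounded, and a nonzero trigonometric polynomial does not tend to zero. The terms with $\alpha\le0$ therefore form a trigonometric polynomial $Q=\sum_\omega Q_\omega e^{i\omega t}$. If any other term occurs, the leading ones give the second alternative of the theorem.

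It remains to show that another term does occur when $F\ne Q$. In that case,
$$\Phi_1=\Phi-\sum_\omega Q_\omega B(\,\cdot-\omega)$$
is nonzero and represents $F-Q$ through (B1). Let $\omega_0$ be the least point of its support. To the left of $\omega_0$, $\Phi_1$ vanishes. To the right, its series is nonzero, because the series converges to $\Phi_1$. By (B2), the leading term of this series gives a nonzero term of frequency $\omega_0$ in the expansion of $F-Q$. ∎

## Appendix C: Irreducible Hamiltonians

In Lemmas C1–C3, $H$ is irreducible.

### 1. The Pencil

A pencil *maps $U$ into $U'$* if each of its coefficients does. A square pencil is *full* if it maps no subspace into one of smaller dimension.

**Lemma C1.** *Let $z,z'\in\mathbb C$, and let $u,w$ be constant matrices, not both zero.*

*(a) If $\Lambda(z)$ maps $U\ne0$ into $U'$, with $\dim U'\le\dim U$, then $U=U'=\mathcal X$.*

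*(b) If $u\Lambda(z)=\Lambda'w$ for a full pencil $\Lambda'$ on $\mathcal X$, then $u$ and $w$ are invertible.*

*(c) If $u\Lambda(z)=\Lambda(z')w$, then $z=z'$ and $u=w$ is a scalar.*

*Proof.* (a) Put $\mathcal W=\xi^\dagger U'$. For $y\in U$, Eq. (A1) reads
$$\xi^\dagger\Lambda_0y-\sum_i(\xi^\dagger a_iy)\,x_i=(z-P)\,e^\dagger y, \tag{C1}$$
where $\xi^\dagger\Lambda_0y$ and $\xi^\dagger a_iy$ lie in $\mathcal W$.

Let $U_0=U\cap\ker e^\dagger$, $\mathcal W_0=\xi^\dagger\Lambda_0U_0$ and $p=\dim e^\dagger U$. Since $h$ is injective on its range, $\dim\mathcal W_0=\dim U_0$. Thus $\mathcal W_0$ has codimension at most $p$ in $\mathcal W$. By (C1), $\mathcal W_0\subset\sum_i\mathcal Wx_i$.

Pass to the spaces $\operatorname{gr}\mathcal W_0\subset\operatorname{gr}\mathcal W$ spanned by leading homogeneous parts. Dimensions are unchanged. Terms with different last letters cannot cancel, so $\operatorname{gr}\mathcal W_0\subset\sum_i(\operatorname{gr}\mathcal W)x_i$. By induction on degree, the module $(\operatorname{gr}\mathcal W)R$ is generated by at most $p$ homogeneous columns, each of degree less than $d$.

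If $p=0$, this gives $\mathcal W=0$ and hence $U=0$. So $p\ge1$. The degree-$d$ part of (C1) is then a factorization (3), with $\operatorname{ran}C=e^\dagger U$. Irreducibility gives $e^\dagger U=\mathbb C^q$ and $\mathcal W=\mathbb C^q\oplus\mathcal W_0$.

Let $\delta_i$ remove a final letter $x_i$ and annihilate all other words. The last equality shows that $\delta_i\mathcal W\subset\mathcal W$. Applying $\delta_i$ to (C1) gives $\delta_i(P\,\mathbb C^q)\subset\mathcal W$. Repeated deletions from $P\,\mathbb C^q$, together with the constants, span $\xi^\dagger\mathcal X$. So $U'=\mathcal X$, and hence $U=\mathcal X$.

(b) $\Lambda'$ maps $\operatorname{ran}w$ into $\operatorname{ran}u$, so $\dim\ker u\le\dim\ker w$. Also, $\Lambda(z)$ maps $\ker w$ into $\ker u$. By (a), both kernels vanish.

(c) By (a) and (b), $u$ and $w$ are invertible. Multiplying by $\xi^\dagger$ on the left and $\xi$ on the right gives
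$$A\,(z-P)=(z'-P)\,B,\qquad A=\xi^\dagger ue\neq0,\quad B=e^\dagger w\,\xi .$$
Let $j<d$ be the larger of the degrees of $A$ and $B$. Their degree-$j$ parts satisfy $A_jP_d=P_dB_j$.

Graded submodules of $R^q$ are free, with homogeneous bases [22]. By irreducibility, the columns of $P_d$ are linearly independent, so they are a basis of $\mathsf M_0=P_dR^q$. In particular $A_j\ne0$.

We claim that a graded module $\mathsf M_0\subset\mathsf M\subset R^q$ of rank at most $q$ is either $\mathsf M_0$ or $R^q$. Suppose $p$ of its basis elements have degree less than $d$. At most $q-p$ have degree $d$. So $P_dc$ is a combination of the former for all $c$ in some $p$-dimensional subspace. If $p\ge1$, irreducibility gives $\mathsf M=R^q$. If $p=0$, then $\mathsf M=\mathsf M_0$.

Now take
$$\mathsf M=A_jR^q+\mathsf M_0,\qquad\mathsf M'=\{f:A_jf\in\mathsf M_0\}.$$
Both contain $\mathsf M_0$, and $R^q/\mathsf M'\cong\mathsf M/\mathsf M_0$ with a shift of degree. A free module with basis degrees $d_\nu$ has Hilbert series $\sum_\nu y^{d_\nu}/(1-ky)$. Comparing numerators at $y=1$ gives $\operatorname{rank}\mathsf M+\operatorname{rank}\mathsf M'=2q$.

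By the claim, $\operatorname{rank}\mathsf M'\ge q$, so $\operatorname{rank}\mathsf M\le q$. Since $\mathsf M\ne\mathsf M_0$, we get $\mathsf M=R^q$. Thus $j=0$ and $A$ is invertible.

The same argument applies to $(A-\lambda)P_d=P_d(B-\lambda)$ whenever $A\ne\lambda$. Taking $\lambda$ to be an eigenvalue of $A$ shows that $A=B=\lambda\neq0$, and so $z=z'$. Finally, apply (b) to $(u-\lambda',w-\lambda')$, where $\lambda'$ is an eigenvalue of $w$. This gives $u=w=\lambda'$. ∎

### 2. The Ladder

For any solution of (A2), with $b_i=ma_i$, we have
$$m\Lambda(z)=J_b,\qquad J_b=1+\sum_ib_i^2-\sum_ib_ix_i . \tag{C2}$$
By Lemma C1(a), the $b_i$ have no common nontrivial invariant subspace. The Perron–Frobenius theorem for positive maps [23] therefore applies to $T_{m,m^\dagger}$. It says that $\operatorname{spr}(m)$ is an algebraically simple eigenvalue, with positive definite left and right eigenvectors.

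Note that $(m^\dagger,\bar z)$ also solves (A2), and that $\operatorname{spr}(m^\dagger)=\operatorname{spr}(m)$.

**Lemma C2.** *Let $(m_1,z_1)$ and $(m_2,z_2)$ solve (A2), with $\operatorname{spr}(m_j)\le1$. If $1-T_{m_1,m_2}$ is singular, then $\operatorname{spr}(m_1)=1$, $z_1=\bar z_2$ and $m_1=m_2^\dagger$.*

*Proof.* Put $b_i=m_1a_i$ and $b_i'=m_2^\dagger a_i$, and suppose $M=\sum_ib_iMb_i'^\dagger\ne0$. Conjugate each tuple by the square root of its Perron eigenvector. Then $\sum_ib_ib_i^\dagger$ and $\sum_ib_i'b_i'^\dagger$ are scalars, equal to the two spectral radii. Normalize $\|M\|=1$. Taking norms shows that both radii equal one.

If $\|My\|=\|y\|$, then equality holds throughout
$$\|My\|^2\le\sum_i\|Mb_i'^\dagger y\|^2\le\sum_i\|b_i'^\dagger y\|^2=\|y\|^2 .$$
Equality in the second step shows that the subspace of such $y$ is invariant under the $b_i'^\dagger$. Hence $M$ is unitary. Equality in the first step gives $Mb_i'^\dagger=b_i^\dagger M$.

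The original tuples are therefore similar, say $wb_i=b_i'w$. By (C2), $u\Lambda(z_1)=\Lambda(\bar z_2)w$ with $u=(m_2^\dagger)^{-1}wm_1$. Lemma C1(c) completes the proof. ∎

### 3. Real Energies

**Lemma C3.** *The function $m(z)$ extends continuously from the upper half plane to the real axis. At each $E\in\sigma$ we have $\operatorname{spr}m(E)=1$, and one of the following holds.*

*(i) $m$ continues analytically across $E$, $\operatorname{Im}m(E)$ is a nonzero multiple of the Perron eigenvector, and $\rho(E)>0$.*

*(ii) $m(E)$ is Hermitian, and $m$ and $z$ are analytic functions of $u=g(z)-g(E)$. At $u=0$, $dm/du$ is a Perron eigenvector, and $z-E$ vanishes to order two or three. Order two gives a square-root endpoint of $\sigma$. Order three gives an isolated zero of $\rho$ inside $\sigma$.*

*Proof.* We first show that $m$ is bounded as $z\to E$. Take $Y$ from the proof of Lemma A1, and set
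$$\hat b_i=Y^{-1/2}b_iY^{1/2},\qquad w=cY^{-1/2},\qquad u=wm,$$
with $c>0$ chosen so that $\|u\|+\|w\|=1$. Then $\sum_i\hat b_i\hat b_i^\dagger\le1$ and $u\Lambda(z)=J_{\hat b}\,w$. Along any sequence $z\to E$, pass to a subsequence on which $\hat b$, $u$ and $w$ converge.

For the limiting tuple,
$$J_{\hat b}(s)=\Big(1-\sum_i\hat b_i\otimes L_i^\dagger\Big)\Big(1-\sum_i\hat b_i\otimes L_i\Big).$$
The first factor is injective, because $\sum_i\hat b_i\otimes L_i^\dagger$ is a contraction that shortens words, so its powers tend strongly to zero. The second factor is injective because it is triangular in word length.

An injective matrix over a finite von Neumann algebra has at least as many rows as columns, as one sees from its polar decomposition and the trace. Hence $J_{\hat b}$ is full. By Lemma C1(b), the limit of $w$ is invertible, so $m=w^{-1}u$ stays bounded.

Let $m_0$ be a limit point of $m(z)$. It solves (A2) at $E$, and $\operatorname{spr}(m_0)\le1$. Up to invertible factors, the derivative of (A2) with respect to $m$ is $1-T_{m_0,m_0}$.

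*Suppose this map is invertible.* The nearby solutions then form one analytic branch in $z$. If $m_0\ne m_0^\dagger$, then (A3) shows that $\operatorname{Im}m_0$ is fixed by $T_{m_0,m_0^\dagger}$, which gives case (i). If $m_0=m_0^\dagger$, the branch is Hermitian at nearby real energies, which gives $E\notin\sigma$.

*Suppose it is singular.* By Lemma C2, $m_0=m_0^\dagger$ and $\operatorname{spr}(m_0)=1$. The kernel is spanned by the Perron eigenvector, and the range is the kernel of the left Perron functional $\psi$. Since $\psi(m_0\Pi m_0)>0$, the derivative of (A2) in $(m,z)$ is onto. The nearby solutions form a smooth curve, with coordinate $u=q^{-1}\mathrm{Tr}\,\Pi(m-m_0)$. On this curve, $z-E$ vanishes to a finite order $\nu\ge2$.

In both cases $m_0$ is an isolated solution at $z=E$. The set of limit points of $m(z)$ is connected, so $m(z)\to m_0$. Thus $m(z)$ lies on the branch or curve just found.

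It remains to bound $\nu$. Apply (A3) to the points $u$ and $\bar u$, and pair it with the left Perron functional at $u$:
$$\big(1-\operatorname{spr}m\big)\,\psi\Big(\frac{\operatorname{Im}m}{\operatorname{Im}u}\Big)=-\frac{\operatorname{Im}z}{\operatorname{Im}u}\,\psi(m\Pi m^\dagger).$$
Both values of $\psi$ are positive for small $u$. If $\operatorname{Im}u<0<\operatorname{Im}z$, then $\operatorname{spr}(m)<1$, and $m=m(z)$ by Lemma A1.

So each $z$ near $E$ in the upper half plane has exactly one preimage with $\operatorname{Im}u<0$. The lower half of a small $u$-disc consists of $\nu$ sectors, mapped alternately to the upper and lower half planes. Hence either $\nu=2$, or $\nu=3$ and the preimage lies in the middle sector. The statements about $\rho=-\pi^{-1}\operatorname{Im}g$ follow. ∎

Points of type (ii) are isolated, so $\sigma$ is a finite union of intervals.

### 4. Proof of Proposition 2

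(a) Take a nontrivial factorization (3) with $p$ minimal. We may assume that the $p_0$ constant columns of $A$ are independent. The other $p_1=p-p_0$ columns have degrees $1\le d_j<d$. They matter only up to scale and modulo the constant columns. Put $q_1=q-p_0$.

Count the choices of $\operatorname{ran}C$, of the span of the constant columns, of the other columns, and of $B$. The resulting $P_d$ form a set of complex codimension at least
$$\begin{aligned}&q_1pk^d-p(q-p)-p_0q_1-\sum_{j=1}^{p_1}\big(q_1k^{d_j}-1+pk^{d-d_j}\big)\\&\qquad\ge\big(\tfrac12k^d-1\big)\big[p(q-p)+p_0q_1\big]+p_1>0 .\end{aligned}$$
We used $k^{d_j},k^{d-d_j}\le k^d/2$, and the fact that $p<q$ when $p_1=0$. The Hermitian polynomials are a real form of the complex ones, so (a) follows.

(b) We use a band-mass identity of the kind found in Ref. [9]. Differentiating (A2) gives
$$\frac d{dz}\Big[\tfrac12\mathrm{Tr}\,m\eta(m)-\log\det m\Big]=q\,g(z).$$
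Therefore
$$\exp\Big[q\int\rho(E')\log(z-E')\,dE'\Big]=c\,\frac{e^{\mathrm{Tr}\,m\eta(m)/2}}{\det m}.$$
Taking $z>E_+$ shows that $c$ is real. Where $m(E)$ is Hermitian, the right side is real, so $q\int_E^\infty\rho$ is an integer. For $q=1$, this excludes the interior of $\sigma$.

(c) Adding $\epsilon S$ preserves irreducibility, as one sees by setting the new variables to zero in (3). The operator $S$ is semicircular and free from $H$. By Biane's theorem [24], a homeomorphism of $\mathbb R$ carries the zero set of the new density onto
$$\Big\{x:\int\frac{\rho(E)\,dE}{(x-E)^2}\le\epsilon^{-2}\Big\}.$$
By Lemma C3, the integral is infinite on $\sigma$. It is monotone beyond $E_\pm$, and strictly convex in each of the finitely many gaps. The set has an isolated point only if $\epsilon^{-2}$ equals the minimum in one of the gaps. ∎

## Appendix D: Details of the Calculation for Regular Hamiltonians

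### 1. Continuation Through the Spectrum

Consider the two-sheeted surface $y^2=\prod_a(z-E_a)$, branched at the endpoints of $\sigma$. Identify one sheet with $\mathbb C\setminus\sigma$, and let $\iota$ exchange the sheets. Let $\Gamma$ be the set of points over $\sigma$. Let $\Sigma$ be the set of points over a small complex neighborhood of $\sigma$, which we shrink as needed. It is a union of annuli.

By Lemma C3 and regularity, $m$ extends holomorphically to $\Sigma$. On $\Gamma$, we have $m(\iota\zeta)=m(\zeta)^\dagger$. The function $g(\zeta)-g(\iota\zeta)$ equals $-2\pi i\rho(E)$ at $\zeta=E+i0$. Its only zeros in $\Sigma$ are simple zeros at the branch points.

By Lemma C2, $1-T_{12}$ is singular on $\Gamma\times\Gamma$ only where $\zeta_2=\iota\zeta_1$. Near such a point, $T_{12}$ has a simple holomorphic eigenvalue $\lambda$ close to one, with left eigenvector $\psi$. By (A3),
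$$(1-\lambda)\,\psi\Big(\frac{m_1-m_2}{g_1-g_2}\Big)=\frac{z_2-z_1}{g_1-g_2}\,\psi(m_1\Pi m_2).$$
By Lemma C3, both values of $\psi$ are holomorphic and nonzero there, including at the branch points. Hence $(1-T_{12})^{-1}$ is meromorphic on $\Sigma^2$. Its only pole is a simple one along $\zeta_2=\iota\zeta_1$, and the residue has rank one.

By Lemma A2, $\Psi$ is then meromorphic on $\Sigma^r$. It has at most simple poles, and these lie along the hypersurfaces $D_{jl}=\{\zeta_l=\iota\zeta_j\}$.

### 2. Proof of Theorem 3

Linear combinations of resolvents are dense in $C(\sigma)$, so we may take $f_j(E)=(z_j-E)^{-1}$. Equation (4) determines the kernels recursively. They are therefore unique and cyclically symmetric.

We prove existence by induction on $r$. For each $\pi$ with more than one block, the corresponding term $\Psi_\pi$ of (4) is already defined. Set
$$K=\Psi-\sum_{\pi\text{ with several blocks}}\Psi_\pi .$$
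For $r=1$ the sum is empty. We show that $K$ is holomorphic on $\Sigma^r$.

*Location of the poles.* For $\phi$ analytic near $\sigma$, the function
$$\int\frac{\rho(E)\phi(E)}{z-E}\,dE=g(z)\phi(z)-\int\rho(E)\,\frac{\phi(z)-\phi(E)}{z-E}\,dE$$
extends holomorphically to $\Sigma$. The same holds in several variables. Taking partial fractions within each class shows that $\Psi_\pi$ is meromorphic on $\Sigma^r$, with at most simple poles where $z_j=z_l$ and $j\sim l$.

There is no pole along $\zeta_j=\zeta_l$, because $\Psi_\pi$ is holomorphic on the first sheet. So $K$ has at most simple poles, along the $D_{jl}$.

*Cancellation of the poles.* Fix $j<l$, fix the other variables in $\mathbb C\setminus\sigma$, and write $\Psi=\tau(G_jYG_lZ)$. By induction, there are analytic functions $\phi_Y$ and $\phi_Z$ with
$$\tau(f(H)Y)=\int\rho\,f\,\phi_Y,\qquad\tau(f(H)Z)=\int\rho\,f\,\phi_Z .$$
A partition has $j\sim l$ exactly when it splits into partitions of the two arcs $Y$ and $Z$. Hence
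$$\sum_{\pi:\,j\sim l}\Psi_\pi=\int\frac{\rho(E)\,\phi_Y(E)\,\phi_Z(E)}{(z_j-E)(z_l-E)}\,dE. \tag{D1}$$

For $E$ inside $\sigma$, let $\mathcal R(Y,Z)$ be the limit of $(z_l-z_j)\,\tau(G_jYG_lZ)$ as $z_j\to E+i0$ and $z_l\to E-i0$. Only the terms (A4) contribute. Since the residue has rank one, $\mathcal R$ is a function of $Y$ times a function of $Z$. Thus
$$\mathcal R(Y,Z)\,\mathcal R(1,1)=\mathcal R(Y,1)\,\mathcal R(1,Z).$$
The resolvent identity gives
$$\mathcal R(Y,1)=-2\pi i\rho\,\phi_Y,\qquad\mathcal R(1,Z)=-2\pi i\rho\,\phi_Z,\qquad\mathcal R(1,1)=-2\pi i\rho\ne0 .$$
So $\mathcal R(Y,Z)=-2\pi i\rho\,\phi_Y\phi_Z$. This is also the corresponding limit for (D1).

The residue of $K$ along $D_{jl}$ therefore vanishes on a set consisting of a real arc times an open set. Every component of $D_{jl}$ contains such a set, so the residue vanishes identically. Hence $K$ is holomorphic on $\Sigma^r$.

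*Construction of the kernel.* Let $\iota_j$ apply $\iota$ to the $j$th variable, and define
$$\kappa_{V_1\cdots V_r}=\frac{(1-\iota_1)\cdots(1-\iota_r)K}{\prod_j\big[g(\zeta_j)-g(\iota\zeta_j)\big]} .$$
The numerator is odd under each $\iota_j$, so it cancels the simple zeros of the denominator. The quotient is holomorphic and invariant under each $\iota_j$. It is therefore an analytic function of $(z_1,\dots,z_r)$ near $\sigma^r$.

On the first sheet, $K$ is holomorphic and tends to zero as any $z_j\to\infty$. Cauchy's formula, with the contours shrunk onto $\Gamma$, gives
$$K=\int\kappa_{V_1\cdots V_r}(E_1,\dots,E_r)\prod_j\frac{\rho(E_j)\,dE_j}{z_j-E_j}.$$
This is the one-block term of (4), which completes the induction. ∎

### 3. Non-Vanishing of the Leading Amplitude

**Lemma D1.** *For regular $H$, there are observables $Y,Z$ with $\kappa_{YZ}(E_-,E_+)\ne0$.*

*Proof.* Let $d_1$ and $d_2$ denote derivatives with respect to the local coordinate $g$, at $\zeta_1=E_-$ and $\zeta_2=E_+$. Since $dz/dg=0$ at a branch point, the construction above gives
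$$\kappa_{YZ}(E_-,E_+)=d_1d_2\,\tau(G_1YG_2Z).$$
Similarly, $\omega_j(Y)=d_j\,\tau(G_jY)$ equals $\kappa_Y(E_\mp)$. It is a limit of the states $\tau(f(H)\,\cdot\,)/\tau(f(H))$ with $f\ge0$, and so it defines a state on $C^*(s_1,\dots,s_k)$.

For $k\ge2$, this algebra is simple and infinite-dimensional [25], so it has no finite-dimensional representation. The functionals $\omega_1(v\,\cdot\,)$, with $v$ ranging over words, thus span an infinite-dimensional space. The same holds for the $\omega_2(\,\cdot\,v)$.

Suppose that $d_1d_2\,\tau(G_1YG_2Z)=0$ for all $Y,Z$. Inserting matrix units, the same is true with $G_1$ and $G_2$ replaced by any of their entries.

Let $\bar G_j$ be the normalized trace of $G_j$ over $\mathbb C^q$. Let $\partial$ be the free difference quotient in $x_1$, so that $\partial v=\sum_{v=v'x_1v''}v'\otimes v''$ for a word $v$. For $A,B\in R$, the Schwinger–Dyson equation [18] reads
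$$\tau(s_1A\bar G_1v\bar G_2B)=(\tau\otimes\tau)\,\partial(A\bar G_1v\bar G_2B).$$

Apply $d_1d_2$. The left side vanishes, as do the terms in which $\partial$ acts on $A$ or $B$. When $\partial$ acts on $\bar G_1$, the dependence on $A$ lies in a finite-dimensional space $\mathcal F_1$ of functionals, which does not depend on $v$ or $B$. Similarly, the action on $\bar G_2$ gives a finite-dimensional space $\mathcal F_2$ of functionals of $B$. Therefore, for every word $v$,
$$\sum_{v=v'x_1v''}\omega_1(v'\,\cdot\,)\otimes\omega_2(\,\cdot\,v'')\;\in\;\mathcal F_1\otimes R^*+R^*\otimes\mathcal F_2 ,$$
where $R^*$ is the dual of $R$.

Choose shortest words $v_1,v_2$ with $\omega_1(v_1\,\cdot\,)\notin\mathcal F_1$ and $\omega_2(\,\cdot\,v_2)\notin\mathcal F_2$, and take $v=v_1x_1v_2$. The term $(v',v'')=(v_1,v_2)$ lies outside the right-hand side. Every other term has a shorter $v'$ or a shorter $v''$, and so lies inside it. This is a contradiction. ∎
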